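# Almost global rhythm design in sparse mixed-feedback networks through hierarchies of bifurcations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The collective rhythm control problem asks for coupling weights under which almost every solution of a network converges to a limit cycle with prescribed relative amplitudes and phases. We study it on a prescribed digraph, for identical mixed-feedback nodes with an odd bounded sigmoid, weights of either sign, and free self-loops. Suppose that the digraph is 2-rooted and that every node has an input, as in chains, rings and lattices with reciprocal links. We prove that a generic profile is then realized exactly by an almost globally attracting cycle, provided the timescale ratio is below a threshold that depends only on the profile at the two roots. If only the phases are prescribed, the problem is generically solvable if and only if the digraph is rooted. If local stability suffices, a graph with reciprocal links realizes generic profiles if and only if it is connected. The rhythms that we construct have small amplitude. The main tool is a nonlinear, global form of the Fisher–Fuller stabilization theorem.

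## I. Introduction

A central pattern generator must produce a specific rhythm, recover it after large disturbances, and do so with the connections it has. Mixed-feedback systems, in which fast positive feedback is balanced by slow negative feedback, are natural units for such circuits [2], [3]. Juarez-Alvarez and Franci [1] introduced a network of these units with one real weight per edge. They asked for weights that make almost all solutions converge to a cycle with a given amplitude and phase profile. They showed that a Hopf bifurcation creates a cycle whose profile is close to the leading eigenvector of the adjacency matrix. That solution is local and approximate, the cycle can be unstable, and the graph is an output of the design. Global analysis and design on a prescribed graph are both left open in [1].

Other approaches address parts of the problem. Dissipativity gives global oscillations and synchrony for passive oscillators [4]. Contraction gives global phase locking when phase shifts can be written into the links as rotation matrices [5]. Harmonic balance gives approximate designs [6], and distributed networks with several prescribed stable cycles are built in [7]. Phase patterns of Kuramoto networks are assigned in [8], and timing in rings of excitable neurons in [9]. The eigenvalue arguments attainable on a given digraph are studied in [10], without stability or eigenvector constraints. To our knowledge, no earlier result combines an exact generic profile, almost global convergence, and a prescribed sparse graph with scalar weights.

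Our first and main contribution is such a result for the model of [1], with an odd bounded sigmoid and with signs and self-loops left free (Theorem 1). It holds on every 2-rooted digraph in which each node has an input, and uses at most $2N-2$ edges for $N$ nodes. For half of the generic profiles it holds at every timescale ratio in $(0,1)$. For the other half the ratio must be small, with a threshold independent of the size and shape of the network.

The second contribution is a characterization. Generic phase patterns can be realized exactly and almost globally, with nearly equal amplitudes, if and only if the digraph is rooted (Theorem 2).

The third is that every connected graph with reciprocal links realizes generic amplitude and phase profiles exactly by locally stable cycles (Theorem 3). In all three theorems the overall amplitude is small and is not prescribed.

We build on several known ideas. Linear formation control uses 2-rooted graphs together with stabilizing diagonal gains [11], which go back to Fisher and Fuller [12] and Ballantine [13]. Global stability at a Hopf point was used in [4] to obtain a global oscillation. We also use directed $s$–$t$ numberings [14], Groszkowski's frequency identity [15], and Adler's locking equation [16]. The new steps are a global nonlinear version of the diagonal gain construction, and two oscillation mechanisms whose ranges of validity turn out to be complementary.

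Sections II–IV fix the notation, the model and the problem. Section V shows how to control all nodes but two, and Section VI treats those two. Sections VII and VIII prove the theorems, and Section IX discusses their limits. Standard results are collected in Appendix A, and the lemmata are proved in Appendix B.

## II. Mathematical preliminaries

Let $G$ be a digraph on $V=\{1,\dots,N\}$, $N\ge2$. A node $k\ne j$ is an *in-neighbor* of $j$ if $k\to j$ is an edge. A real matrix $B$ is *supported on* $G$ if, for $k\neq j$, $B_{jk}\ne0$ implies that $k$ is an in-neighbor of $j$. The diagonal and the signs are unrestricted, and an edge may have weight zero.

The digraph is *reciprocal* if the reverse of every edge is an edge. It is *rooted* if some node has a directed path to every other node. It is *2-rooted*, with roots $p\ne q$, if every other node $j$ is reached by a path from $p$ and a path from $q$ that share only $j$. A reciprocal graph is 2-rooted if it has a Hamiltonian path or, by Menger's theorem, if it is 2-connected.

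A property holds *generically* if it holds on an open set of full Lebesgue measure. A cycle is *stable* if all its Floquet multipliers but one lie inside the unit circle. It is *almost globally attracting* if the complement of its basin has measure zero. The matrix units are denoted by $E_{jk}$.

## III. Mixed-feedback networks

We consider
$$\dot x=-x-y+S(Bx),\qquad \dot y=\varepsilon(x-y),\qquad x,y\in\mathbb R^N,\tag{1}$$
where $0<\varepsilon<1$ and $S$ acts entrywise. This is the model of [1] with $B=\alpha I+\beta A$. The following assumption is in force throughout, and $S=\tanh$ satisfies it.

**Assumption 1.** $S$ is smooth, odd and bounded, $S'(0)=1$, $0<S'(u)<1$ for $u\neq0$, and $S'''(0)<0$.

System (1) is a Hurwitz linear system with a bounded input, so it has an absorbing ball independent of $B$. Its global attractor $\mathcal A(B)$ is the union of all orbits bounded on $\mathbb R$. The origin is globally asymptotically stable if and only if $\mathcal A(B)=\{0\}$.

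As in [1, Lemma 1], the eigenvalues of the Jacobian at the origin are the solutions of
$$h(\lambda):=1+\lambda+\frac{\varepsilon}{\varepsilon+\lambda}=\mu,\tag{2}$$
where $\mu$ ranges over the eigenvalues of $B$. If $Bw=\mu w$, the corresponding eigenvector is $(w,\frac{\varepsilon}{\varepsilon+\lambda}w)$. Put
$$\alpha^*=1+\varepsilon,\quad \omega_0=\sqrt{\varepsilon(1-\varepsilon)},\quad \gamma=\sqrt{\frac{\varepsilon}{1-\varepsilon}},\quad \kappa=\tfrac12|S'''(0)|(\alpha^*)^3 .$$
Then
$$h(i\omega_0)=\alpha^*,\qquad c:=\frac1{h'(i\omega_0)}=\frac{1-i\gamma}2,\qquad \operatorname{Im}h(i\omega)=\frac{\omega(\omega^2-\omega_0^2)}{\varepsilon^2+\omega^2}.\tag{3}$$

Call $\mu$ *stable* if both solutions of (2) have negative real part. Every real $\mu<\alpha^*$ is stable. The two solutions satisfy $(\lambda_1+\varepsilon)(\lambda_2+\varepsilon)=\varepsilon$. Hence, if one of them is $i\omega$ with $\omega>\omega_0$, the other has negative real part.

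For $\omega\ge\omega_0$, both $h(i\omega)$ and $h'(i\omega)$ have positive real part. The modulus $|h(i\omega)|$ has negative derivative at $\omega_0$, so it attains its minimum over $[\omega_0,\infty)$ at some $\omega_1>\omega_0$. At $i\omega_1$ the ratio $h/h'$ is real, and therefore positive.

Call $B$ a *Hopf matrix* if the Jacobian has simple eigenvalues $\pm i\omega$ with $\omega\geq\omega_0$, and all its other eigenvalues have negative real part. Let $\mu=h(i\omega)$, $Bw=\mu w$, $v^tB=\mu v^t$ and $v^tw=1$. There are no quadratic terms in (1), so projecting the cubic term on the critical mode gives the normal form coefficient (compare [1, Theorem 3])
$$\ell=\frac{S'''(0)}2|\mu|^2\,\frac{h(i\omega)}{h'(i\omega)}\,g,\qquad g=\sum_jv_jw_j|w_j|^2 .\tag{4}$$
The matrix is *supercritical* if $\operatorname{Re}\ell<0$. If $\mu$ is not real, then $v^t\bar w=0$. We will use the elementary implication, valid for $w_1w_2\neq0$,
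$$v_1w_1+v_2w_2=1,\quad v_1\bar w_1+v_2\bar w_2=0\quad\Longrightarrow\quad\operatorname{Re}(v_1w_1)=\operatorname{Re}(v_2w_2)=\tfrac12 .\tag{5}$$
It holds because the two products have equal modulus and sum to one.

An isolated node with gain $\alpha^*$ will be called *critical*. It obeys
$$\ddot x+\alpha^*\big(1-S'(\alpha^*x)\big)\dot x+\varepsilon\big(2x-S(\alpha^*x)\big)=0 .$$
The damping is positive for $x\ne0$, and $x(2x-S(\alpha^*x))\ge(1-\varepsilon)x^2$. By LaSalle's principle its origin is globally asymptotically stable. By (4) it is supercritical, with $\ell=-\kappa c$.

## IV. Control of rhythmic networks: problem formulation and results overview

### A. Rhythmic profiles

We follow [1, Definitions 1–3]. Consider a cycle of period $T$ on which each $x_j$ has exactly two zeros per period, both simple. Let $\rho_j$ be half the range of $x_j$, and let $x_j$ cross zero upwards at time $-T\varphi_j/2\pi$. The *profile* of the cycle is $(\rho_je^{i\varphi_j})_j\in(\mathbb C\setminus\{0\})^N$, taken up to a nonzero complex factor. The signal $\operatorname{Re}(we^{i\omega t})$ has profile $w$.

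**Definition 1.** A profile $w$ is *realizable on* $G$ if, for some $B$ supported on $G$, system (1) has a stable cycle with profile exactly $w$. It is *globally realizable* if that cycle can be chosen almost globally attracting.

### B. Why spectral design is not enough

**Example 1.** Let $N=2$, $S=\tanh$, $w=(\rho e^{i\theta},1)$ and $\mu=h(i\omega_1)$. The real matrix with $Bw=\mu w$ is a supercritical Hopf matrix, by (4) and (5). Its first row is
$$B_{11}=\operatorname{Re}\mu+\operatorname{Im}\mu\cot\theta,\qquad B_{12}=-\rho\operatorname{Im}\mu/\sin\theta .$$
Fix $\theta>0$ so small that an isolated node with gain $B_{11}$ has an exponentially stable equilibrium near $x=1/2$. Then take $\rho$ small. Since $x_2$ has a bound independent of $B$, an open set of solutions keeps $x_1$ near $1/2$ forever. The same is true for nearby matrices. These solutions never reach the designed rhythm.

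**Remark 1.** The diagonal inequality used in passivity arguments is often unavailable. Let $Bw=\mu w$ with $\mu\notin\mathbb R$. Suppose that $M=P(B-\operatorname{Re}\mu\, I)+(B-\operatorname{Re}\mu\, I)^tP$ is negative semidefinite for a positive diagonal $P$. Then $\bar w^tMw=0$, so $Mw=0$, and $w^tMw=0$ gives $\sum_jP_{jj}w_j^2=0$. This is impossible when the phases lie in an arc shorter than $\pi/2$.

### C. Summary of results

We start with every node critical and connect the non-root nodes one at a time, each much more weakly than the previous one. Global stability survives every step. The long-term dynamics then reduce to those of the two roots, and the other nodes reproduce the profile from the roots' outputs.

If the root with the larger amplitude leads in phase (modulo $\pi$), a Hopf bifurcation of the pair gives a global rhythm for small $\varepsilon$. If it lags, as in Example 1, we use a different mechanism. A mixed-feedback node slows down as its amplitude grows, so a smaller node entrained by a larger one settles ahead of it. The two mechanisms together cover all generic profiles.

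## V. Global stability through a hierarchy of bifurcations

**Lemma 1.** Let $\mathcal A(B_0)=\{0\}$.

(a) As $B\to B_0$, the attractor $\mathcal A(B)$ shrinks to the origin. For $B$ near $B_0$, it lies in the center manifold $M_B$ of (A1).

(b) Suppose also that $B_0$ is a supercritical Hopf matrix, and let $\lambda(B)$ continue the eigenvalue $i\omega$. Let $B$ be near $B_0$. If $\operatorname{Re}\lambda(B)\le0$, then $\mathcal A(B)=\{0\}$. If $\operatorname{Re}\lambda(B)>0$, the Hopf cycle is stable and almost globally attracting.

The theorem of [12], [13] says that a matrix with nonzero leading principal minors becomes Hurwitz after multiplication by a suitable real diagonal matrix. For networks of critical nodes the conclusion can be made global.

**Proposition 1.** Let $L\in\mathbb R^{n\times n}$ have nonzero leading principal minors $\Delta_1,\dots,\Delta_n$. There is an invertible diagonal $D$ such that, for $B=\alpha^*I+DL$, all eigenvalues of $B$ are stable and $\mathcal A(B)=\{0\}$.

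*Proof.* Put $\Delta_0=1$. Suppose that $D_k=\operatorname{diag}(d_1,\dots,d_k)$ works for the leading $k\times k$ block of $L$, the case $k=0$ being empty. Let $B(d)$ be the matrix of the first $k+1$ nodes with $d_{k+1}=d$.

At $d=0$, node $k+1$ is critical and receives no input. It therefore vanishes along any solution bounded on $\mathbb R$. The other nodes then vanish by the induction hypothesis, so $\mathcal A(B(0))=\{0\}$.

The matrix $B(0)$ is block triangular. It has the simple eigenvalue $\alpha^*$, and its other eigenvalues are stable. The left eigenvector of $\alpha^*$ is supported on node $k+1$, so $g>0$ in (4). Thus $B(0)$ is a supercritical Hopf matrix.

Let $\mu(d)\in\mathbb R$ continue the eigenvalue $\alpha^*$. Since $\det(B(d)-\alpha^*I)=d\,\Delta_{k+1}\det D_k$, we have
$$\mu(d)=\alpha^*+d\,\Delta_{k+1}/\Delta_k+o(d).$$
Choose a small $d$ with the sign that makes $\mu(d)<\alpha^*$. Then all eigenvalues of $B(d)$ are stable, and Lemma 1(b) gives $\mathcal A(B(d))=\{0\}$. ∎

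The next lemma supplies $L$. Write $[u,u']=\operatorname{Im}(\bar uu')$ for $u,u'\in\mathbb C$.

**Lemma 2.** Let $G$ be 2-rooted with roots $p,q$, and let $F=V\setminus\{p,q\}$. One can choose two in-neighbors $j^-,j^+$ of each $j\in F$ with the following property. Define the real matrix $L=L(w)$ by $(Lx)_p=(Lx)_q=0$ and
$$(Lx)_j=[w_{j^+},w_{j^-}]\,x_j+[w_j,w_{j^+}]\,x_{j^-}+[w_{j^-},w_j]\,x_{j^+},\qquad j\in F.$$
Then $Lw=0$ for all $w$, and each principal minor of the block $L_{FF}$ is a nonzero polynomial in $(\operatorname{Re}w,\operatorname{Im}w)$.

## VI. Two mechanisms for a global rhythm

### A. The larger node leads

For $\xi\in\mathbb C^2$, put $\Theta(\xi)=(|\xi_1|^2\xi_1,|\xi_2|^2\xi_2)$. The following lemma says that a certain pair of Stuart–Landau oscillators is globally stable at onset, robustly.

**Lemma 3.** Let $\hat w=(\rho e^{i\theta},1)$ with $\rho>1$ and $0<\cot\theta<\infty$. Let $R_0$ be the real matrix with $R_0\hat w=i\hat w$, and write $\xi=\xi_+\hat w+\xi_-\overline{\hat w}$. There is $\eta>0$, depending only on $\hat w$, with the following property. If $|\vartheta|\le\eta$ and $\operatorname{Re}\vartheta\ge0$, then the only bounded $C^1$ function $\xi:\mathbb R\to\mathbb C^2$ satisfying
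$$\big|\xi'-R_0\xi+\vartheta\,\xi_-\overline{\hat w}+\Theta(\xi)\big|\le\eta|\xi|^3\tag{6}$$
is $\xi\equiv0$.

### B. The larger node lags

**Lemma 4.** There is $\chi>0$ with the following property. For $\rho>0$ and small $\sigma>0$, an isolated node with gain $\alpha^*+\kappa\rho^2\sigma^2$ has a stable, almost globally attracting cycle. Its output and frequency are
$$x=2\sigma\rho\cos\omega t+o(\sigma),\qquad \omega=\omega_0-\chi\rho^4\sigma^4+o(\sigma^4).$$

**Lemma 5.** Let $\rho_0,\rho>0$, $\sin\theta\neq0$ and $(\rho_0-\rho)\cot\theta>0$. Put
$$b=2(1-\varepsilon)\chi\rho\,(\rho_0^4-\rho^4)/\sin\theta .$$
Consider the forced node
$$\dot x=-x-y+S\big((\alpha^*+\kappa\rho^2\sigma^2)x+\sigma^4U_\sigma(t,x,y)\big),\qquad\dot y=\varepsilon(x-y).$$
Assume that the $C^1$ function $U_\sigma$ satisfies:

1. It is $T$-periodic in $t$, with $\omega=2\pi/T=\omega_0-\chi\rho_0^4\sigma^4+o(\sigma^4)$.
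2. $|U_\sigma|\le C(\sigma+|x|+|y|)$ on a fixed neighborhood of the origin.
3. For some real $b'$, the function $\sigma^{-1}U_\sigma(t,\sigma X,\sigma Y)-2b\cos\omega t-b'X$ and its first derivatives in $(X,Y)$ tend to zero with $\sigma$, uniformly in $t$ and on bounded sets.

Then there is a neighborhood $\mathcal N$ of the origin, independent of $\sigma$, such that the following holds for small $\sigma$. The compact invariant, internally chain transitive subsets of $(\mathbb R/T\mathbb Z)\times\mathcal N$ are exactly three $T$-periodic orbits. Two of them have a multiplier outside the unit circle. The third has both multipliers inside, and its output is
$$x=2\sigma\rho\cos(\omega t+\theta)+o(\sigma).$$

The estimates in Lemmata 4 and 5 are uniform over compact sets of data on which the hypotheses hold uniformly.

### C. Exact profiles

**Lemma 6.** (a) Let $K$ be a small closed ball around $w$ in $\{w':w'_1=w_1\}$. Suppose that, for small $s>0$, we are given cycles depending continuously on $w'\in K$. Suppose that their outputs are $\operatorname{Re}(rw'e^{i\omega t})+o(|r|)$ in $C^1$ as $s\to0$, uniformly on $K$. Here $r=r(s,w')\in\mathbb C\setminus\{0\}$, and the frequency $\omega$ of the cycle stays in a compact subset of $(0,\infty)$. Then, for small $s$, one of these cycles has profile exactly $w$.

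(b) Let $B$ be a supercritical Hopf matrix supported on $G$, with critical eigenvector $w\in(\mathbb C\setminus\{0\})^N$. Suppose that each node $j$ has an in-neighbor $k$ with $w_k/w_j\notin\mathbb R$. Then $w$ is realizable on $G$. If $\mathcal A(B)=\{0\}$, it is globally realizable.

## VII. Constructive global rhythm control

### A. Amplitudes and phases

**Theorem 1.** Let $G$ be 2-rooted with roots $p,q$, each of which has an in-neighbor. Let $w$ satisfy the following generic conditions:

- no ratio $w_j/w_k$ with $j\ne k$ is real;
- the principal minors in Lemma 2 are nonzero;
- $|w_p|\ne|w_q|$ and $\operatorname{Re}(w_p/w_q)\ne0$.

Label the roots so that $|w_p|>|w_q|$, and put $\theta=\arg(w_p/w_q)$.

(a) If $\cot\theta<0$, then $w$ is globally realizable on $G$ for every $\varepsilon\in(0,1)$.

(b) If $\cot\theta>0$, then $w$ is globally realizable on $G$ for every $\varepsilon\in(0,\varepsilon_0)$, where $\varepsilon_0>0$ depends only on $w_p/w_q$.

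In both cases at most $2N-2$ edges have nonzero weight.

*Proof.* Keep only the edges $j^\pm\to j$ of Lemma 2 and one edge into each root. Normalize $w_q=1$ and put $\hat w=(w_p,w_q)$. Apply Proposition 1 to $L_{FF}$, extend $D$ by zeros, and set
$$B_0=\alpha^*I+DL(w).$$
In this network the roots are critical and receive no input. As in the proof of Proposition 1, $\mathcal A(B_0)=\{0\}$.

The eigenvalue $\alpha^*$ of $B_0$ is double, with eigenspace $W=\operatorname{span}_{\mathbb R}(\operatorname{Re}w,\operatorname{Im}w)$, and the other eigenvalues are stable. The center space of (1) is therefore $W\times W$. By Lemma 1(a), for $B$ near $B_0$ the attractor is small and lies in a four-dimensional manifold $M_B$. This manifold is a graph over the root variables $z=(x_p,y_p,x_q,y_q)$.

*Part (a).* Let $k$ be the retained in-neighbor of $q$. Write $w_k=\lambda_pw_p+\lambda_qw_q$ with real coefficients. Since $w_k/w_q\notin\mathbb R$, we have $\lambda_p\ne0$. Take $b$ from Lemma 5 with data $(|w_p|,|w_q|,-\theta)$, and put $\beta=b/(\lambda_p|w_p|)$. Define
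$$B=B_0+\kappa\sigma^2\big(|w_p|^2E_{pp}+|w_q|^2E_{qq}\big)+\sigma^4\beta E_{qk}.$$

Node $p$ is autonomous. By Lemma 4, for almost every initial state it converges to a cycle of period $T$ with $x_p=2\sigma|w_p|\cos\omega t+o(\sigma)$. On $M_B$ we have
$$x_k=\lambda_px_p+\lambda_qx_q+O(\sigma^2|z|+|z|^3),$$
with the corresponding estimate for first derivatives. Hence the flow on the part of $M_B$ lying over the cycle of node $p$ is the forced node of Lemma 5, with $U_\sigma=\beta x_k$ and $b'=\beta\lambda_q$.

The limit set of almost every solution lies in that part of $M_B$. By (A4) it is internally chain transitive, so it is one of the three orbits of Lemma 5. By (A5), the two unstable ones attract a null set. The third is stable within $M_B$, since the cycle of node $p$ is stable, and hence it is stable in $\mathbb R^{2N}$ by (A1). It is therefore almost globally attracting.

On this cycle, $x=\operatorname{Re}(2\sigma e^{-i\theta}we^{i\omega t})+o(\sigma)$. This holds at the roots by Lemmata 4 and 5, and at the other nodes because $x$ is within $o(\sigma)$ of $W$. The rescaled variable $y/\sigma$ also converges, so (1) shows that the estimate holds in $C^1$.

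Now repeat the construction for $w'$ in a small ball around $w$, keeping $D$ fixed. All estimates are uniform, and the stable cycle depends continuously on $w'$. Lemma 6(a) gives a choice of $w'$ for which the profile is exactly $w$.

*Part (b).* Take $\eta$ from Lemma 3. Let $\hat v$ satisfy $\hat v^t\hat w=1$ and $\hat v^t\overline{\hat w}=0$, and put $g_0=\sum_{j}\hat v_j\hat w_j|\hat w_j|^2$. By (5), $\operatorname{Re}g_0>0$. Choose $\varepsilon_0$ so that $\varepsilon<\varepsilon_0$ implies
$$\gamma<\eta/4,\qquad\operatorname{Re}\big((1-i\gamma)g_0\big)>0.\tag{7}$$
This choice depends only on $\hat w$.

There is a real matrix $R$, supported on the retained edges, with $Rw=iw$. Indeed, $iw_j$ is a real combination of $w_j$ and of $w_k$ for any in-neighbor $k$. For $\omega$ slightly larger than $\omega_0$, put $\mu=h(i\omega)$, $\delta=\operatorname{Im}\mu>0$, and
$$B=(\operatorname{Re}\mu)I+\delta R+DL(w).$$
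Then $Bw=\mu w$, and $B\to B_0$ as $\omega\to\omega_0$. We use $\delta$ as the small parameter. By (3), the two eigenvalues of the Jacobian near $i\omega_0$ are
$$\lambda_+=i\omega,\qquad\lambda_-=i\omega-i\delta-\gamma\delta+O(\delta^2).$$
They correspond to $w$ and $\bar w$ respectively. So $B$ is a Hopf matrix for small $\delta$.

The left spectral subspace of $B$ for $\{\mu,\bar\mu\}$ tends, as $\delta\to0$, to the space of vectors supported on the roots. Hence $g\to g_0$ in (4). Also $h/h'\to\alpha^*(1-i\gamma)/2$. By (7), $B$ is supercritical for small $\delta$.

It remains to show that $\mathcal A(B)=\{0\}$. Let $e_\pm$ be the eigenvectors of $\lambda_\pm$ whose $x$-parts are $w$ and $\bar w$. Write the spectral projection of a point of $M_B$ as $2\operatorname{Re}(\zeta_+e_++\zeta_-e_-)$, and use $\zeta=\zeta_+\hat w+\zeta_-\overline{\hat w}\in\mathbb C^2$ as a coordinate on $M_B$.

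At $\delta=0$, the two entries of $\zeta$ are the linear modal coordinates of two isolated critical nodes. Apply to each entry the cubic change of variable that puts a critical node in normal form. The reduced vector field is odd and smooth in $\delta$, so it becomes
$$\dot\zeta=\lambda_+\zeta_+\hat w+\lambda_-\zeta_-\overline{\hat w}-\kappa c\,\Theta(\zeta)+O(\delta|\zeta|^3+|\zeta|^5).$$
Set $\zeta=\sqrt{\delta/\kappa}\;e^{i(\omega-\delta/2)t}\xi$ and $\tau=\delta t/2$. Then
$$\frac{d\xi}{d\tau}=R_0\xi-\vartheta\,\xi_-\overline{\hat w}-(1-i\gamma)\Theta(\xi)+O(\delta+|\zeta|^2)\,|\xi|^3,\qquad\vartheta=2\gamma+O(\delta).$$

By Lemma 1(a), $|\zeta|\to0$ uniformly on $\mathcal A(B)$ as $\delta\to0$. For small $\delta$, every orbit in $\mathcal A(B)$ therefore gives a bounded solution of (6), with $|\vartheta|\le\eta$ and $\operatorname{Re}\vartheta>0$. Lemma 3 yields $\mathcal A(B)=\{0\}$, and Lemma 6(b) completes the proof. ∎

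### B. Phases

When the amplitudes may be chosen freely, the graph condition can be made sharp.

**Theorem 2.** For every $\varepsilon\in(0,1)$, the following are equivalent.

(i) $G$ is rooted.

(ii) For generic phases $(\varphi_j)$ and every $\eta>0$, there are amplitudes $\rho_j\in(1-\eta,1+\eta)$ such that $(\rho_je^{i\varphi_j})_j$ is globally realizable on $G$.

(iii) Some profile is realizable on $G$.

*Proof.* Assume (i). Fix a spanning tree directed away from a root $p$, and let $\pi(j)$ be the parent of $j$. Suppose that no difference $\theta_j=\varphi_j-\varphi_{\pi(j)}$ is a multiple of $\pi/2$. Put $\rho_p=1$, and choose each other $\rho_j$ close to $1$ with $(\rho_p-\rho_j)\cot\theta_j>0$. Let $b_j$ be given by Lemma 5 with data $(\rho_p,\rho_j,\theta_j)$. Define
$$B_{jj}=\alpha^*+\kappa\rho_j^2\sigma^2,\qquad B_{j\pi(j)}=\sigma^4b_j/\rho_{\pi(j)},$$
and set all other entries to zero. By Lemma 1(a) with $B_0=\alpha^*I$, the attractor is small.

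Add the nodes one at a time, parents first. Suppose that the nodes added so far have a stable, almost globally attracting cycle. Suppose also that it has the frequency $\omega$ of node $p$ and outputs $2\sigma\rho_k\cos(\omega t+\varphi_k)+o(\sigma)$. For node $p$ alone this is Lemma 4. Over this cycle, the next node satisfies Lemma 5 after a time shift, with $b'=0$. By (A4) and (A5), the enlarged network has the same properties.

The inequalities imposed on the profile are open and the estimates are locally uniform. Lemma 6(a) therefore makes the profile exact, which proves (ii). Clearly (ii) implies (iii).

If $G$ is not rooted, it has two strongly connected components that receive no edges from outside. They evolve autonomously and independently. A cycle on which both oscillate has the multiplier $1$ at least twice, so it is not stable. Hence (iii) implies (i). ∎

## VIII. Designing rhythms on any connected reciprocal network

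A tree with three or more leaves is not 2-rooted. Such graphs still realize generic profiles, because a node can stabilize the leaves attached to it.

**Theorem 3.** Let $G$ be reciprocal and $\varepsilon\in(0,1)$. Generic profiles are realizable on $G$ if and only if $G$ is connected.

*Proof.* Necessity follows from Theorem 2. For sufficiency, put $\mu=h(i\omega_1)$ and assume that no ratio $w_j/w_k$ with $j\neq k$ is real. By Lemma 6(b), it suffices to construct a supercritical Hopf matrix on $G$ with $Bw=\mu w$.

*Decomposition into stars.* Root a spanning tree. While at least two nodes remain, remove the parent of a deepest leaf together with its children. If the root is left over, add it as a leaf to the last star removed. List the stars in reverse order of removal.

Each star has at least two nodes. The center of each star after the first is adjacent to a node of an earlier star. We use one such edge per star, directed toward the later star, and no other edges between stars. Thus $B$ will be block triangular.

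*One star.* Label its center $0$ and its leaves $1,\dots,r$. The row of leaf $j$ has real entries $B_{jj}=a_j$ and $B_{j0}=b_j$, determined by
$$(\mu-a_j)w_j=b_jw_0.$$
The $b_j$ are nonzero. The $a_j$ are distinct and depend only on the phases. Let $B_{00}=a_0$, $B_{0j}=f_j$ and $P(z)=\prod_{j=1}^r(z-a_j)$. The characteristic polynomial of the block is
$$Q(z)=P(z)\Big(z-a_0-\sum_{j=1}^r\frac{b_jf_j}{z-a_j}\Big).$$
By partial fractions, $Q$ can be made any real monic polynomial of degree $r+1$, and then $b_jf_j=-Q(a_j)/P'(a_j)$. The defect in the center's row of the equation $Bw=\mu w$ is
$$\mu w_0-a_0w_0-\sum_{j=1}^r f_jw_j=w_0\,Q(\mu)/P(\mu).\tag{8}$$

For $|\phi|<\pi/2$ and small $\eta>0$, the number $m=h(i\omega_1-\eta e^{i\phi})$ and its conjugate are stable. Moreover,
$$\mu-m=\eta e^{i\phi}h'(i\omega_1)(1+O(\eta)).$$

*Later stars.* Take $Q=(z-m)(z-\bar m)z^{r-1}$, whose roots are stable. The defect (8) equals $\eta e^{i\phi}C(1+O(\eta))$, where $C\ne0$ depends only on the entries of $w$ in this star. Let $k$ be the earlier node that feeds the center. Generically $C/w_k\notin i\mathbb R$. By the intermediate value theorem, we can then choose $\eta$ and $\phi$ so that the defect is a real multiple of $w_k$. We take that multiple as the weight $B_{0k}$.

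*The first star.* Take $Q=(z-\mu)(z-\bar\mu)\tilde Q$, where $\tilde Q$ has stable roots. Then (8) vanishes, so $Bw=\mu w$ and $B$ is a Hopf matrix. Its left eigenvector is supported on the first star, where
$$v_0w_0=\frac{P(\mu)}{Q'(\mu)},\qquad v_jw_j=-v_0w_0\,\frac{Q(a_j)}{P'(a_j)(\mu-a_j)^2}.\tag{9}$$
Since $h/h'>0$ at $i\omega_1$, it remains to arrange that $\operatorname{Re}g>0$.

If $r=1$, this follows from (5).

If $r=2$, take $\tilde Q=z+n$ and let $n\to\infty$. Then $v_0\to0$. The pair $(v_1,v_2)$ converges to the unique solution of the equations in (5), so $\operatorname{Re}g>0$ for large $n$.

If $r\ge3$, take $\tilde Q=(z-m)(z-\bar m)z^{r-3}$. By (9), as $\eta\to0$,
$$\eta e^{i\phi}g\to C_*=C_0\Big(|w_0|^2+\sum_{j=1}^rC_j|w_j|^2\Big),\qquad C_j=-\frac{|\mu-a_j|^4a_j^{r-3}}{P'(a_j)(\mu-a_j)^2}.$$
Here $C_0\ne0$, and $C_0,\dots,C_r$ depend only on the phases. The number $C_j$ is nonreal unless $a_j\in\{0,\operatorname{Re}\mu\}$, so at least one $C_j$ is nonreal. Hence $\operatorname{Im}C_*$ is a nonzero linear form in the squared amplitudes, and generically $C_*\notin\mathbb R$. We can then choose $|\phi|<\pi/2$ with $\operatorname{Re}(e^{-i\phi}C_*)>0$, and take $\eta$ small. ∎

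## IX. Discussion

Theorem 1 solves the collective rhythm control problem of [1], for generic profiles and small $\varepsilon$, on a large class of prescribed graphs. Theorems 2 and 3 identify exactly which graphs allow global phase design and, among reciprocal graphs, local design of full profiles.

The rhythms have small amplitude, and their frequency is near $\omega_0$ or $\omega_1$. The global designs use weights of widely different sizes, for which we give no quantitative bounds. They also rely on identical nodes and on the freedom to choose signs and self-loops.

The restriction on $\varepsilon$ in Theorem 1(b) cannot be removed from that construction. Since $\operatorname{Im}g_0=-\frac12(|w_p|^2-|w_q|^2)\cot\theta$, its Hopf bifurcation is subcritical for small $\delta$ when
$$\gamma\,(|w_p|^2-|w_q|^2)\cot\theta>|w_p|^2+|w_q|^2.$$

We do not claim that 2-rootedness is necessary for global design. In particular, we do not know whether the rhythms of Theorem 3 can be made almost globally attracting on a star with three leaves.

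## Appendix A. Some useful results

**(A1) Center manifolds** [17]. Suppose that the Jacobian of (1) at $B_0$ has no eigenvalue with positive real part. For $B$ near $B_0$ there is a locally invariant manifold $M_B$ through the origin, of any prescribed finite smoothness jointly in the state and in $B$. It is tangent to the spectral subspace that continues the center space, and it can be chosen symmetric under $(x,y)\mapsto-(x,y)$. It contains every orbit that stays for all time in a fixed neighborhood of the origin. A cycle in that neighborhood which is stable within $M_B$ is stable.

**(A2) Hopf bifurcation** [17], [18]. Consider a smooth planar family $\dot\zeta=\lambda\zeta+\ell|\zeta|^2\zeta+O(|\zeta|^5)$, near a parameter value at which $\lambda$ is nonzero and imaginary and $\operatorname{Re}\ell<0$. There is a fixed disc with the following properties. If $\operatorname{Re}\lambda\le0$, the origin is asymptotically stable and attracts the disc. If $\operatorname{Re}\lambda>0$, a stable cycle attracts the punctured disc, and its radius is asymptotic to $(-\operatorname{Re}\lambda/\operatorname{Re}\ell)^{1/2}$.

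**(A3) Invariant circles** [19]. A normally attracting invariant circle of a diffeomorphism persists under $C^1$-small perturbations. The perturbed circle is $C^1$-close to the original one, attracts a fixed neighborhood, and is the largest invariant set in it.

**(A4) Limit sets** [20]. The limit set of a bounded solution is internally chain transitive. A compact, internally chain transitive set that meets the basin of an attractor is contained in that attractor.

**(A5) Unstable orbits** [19]. Suppose that an equilibrium has an eigenvalue with positive real part, or that a cycle has a multiplier outside the unit circle. Then the points converging to it lie in countably many manifolds of positive codimension, and so form a null set.

## Appendix B. Proofs of lemmata

**Proof of Lemma 1.** Let $B_n\to B_0$. The sets $\mathcal A(B_n)$ lie in a common ball. By the Arzelà–Ascoli theorem, any limit of points of $\mathcal A(B_n)$ lies on an orbit for $B_0$ that is bounded on $\mathbb R$. Such a limit is therefore zero. Together with (A1), this proves (a).

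In (b), the attractor lies in the disc of (A2). If $\operatorname{Re}\lambda\le0$, the only orbit that stays in the disc for all time is the origin. If $\operatorname{Re}\lambda>0$, the cycle is stable by (A1), so its basin is open. That basin contains $\mathcal A(B)\setminus\{0\}$. A solution whose limit set contains a nonzero point therefore converges to the cycle. All other solutions converge to the origin, and they form a null set by (A5). ∎

**Proof of Lemma 2.** The identity $[u_2,u_3]u_1+[u_3,u_1]u_2+[u_1,u_2]u_3=0$ gives $Lw=0$ for any choice of $j^\pm$.

To choose them we use the rubber band idea of [14]. For each $j\in F$, assign positive probabilities to its in-neighbors, and run the resulting backward random walk until it meets a root. Let $\tau_j$ be the probability that the walk from $j$ ends at $q$, with $\tau_p=0$ and $\tau_q=1$. Each $\tau_j$ is a rational function of the assigned probabilities.

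Fix $j\in F$, and let $k,k'$ be its predecessors on two disjoint paths from $p$ and $q$. Concentrating the probabilities along these paths makes $\tau_k\to0$ and $\tau_{k'}\to1$. So, for generic probabilities, $\tau$ is nonconstant on the in-neighbors of every $j\in F$. Since $\tau_j$ is a positively weighted average of these values, there are in-neighbors with $\tau_{j^-}<\tau_j<\tau_{j^+}$.

Now evaluate $L$ at $w_j=1+i\tau_j$. The equation $(Lx)_j=0$ then says that $x_j$ is a strict convex combination of $x_{j^-}$ and $x_{j^+}$. Suppose that $L_{UU}x=0$ for some $U\subset F$ and $x\ne0$, and extend $x$ by zero. The set on which $|x_j|$ is maximal lies in $U$ and is closed under $j\mapsto j^-$. This is impossible, because $\tau$ strictly decreases under that map. So no principal minor vanishes at this $w$. ∎

**Proof of Lemma 3.** We may assume $\eta\le1/4$. Inequality (6) gives $\frac12(|\xi|^2)'\le C|\xi|^2-\frac14|\xi|^4$. Every bounded solution on $\mathbb R$ thus satisfies $|\xi|\le M$, where $M$ depends only on $\hat w$.

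*A local Lyapunov function.* Let $\hat v$ and $g_0$ be as in the proof of Theorem 1(b), so that $\xi_+=\hat v^t\xi$ and $\xi_-=\overline{\hat v}^{\,t}\xi$. The flow $e^{sR_0}$ multiplies $\xi_\pm$ by $e^{\pm is}$, and so preserves $V_2=|\xi_+|^2+|\xi_-|^2$. Let $K_4$ be the derivative of $V_2$ along $-\Theta$. Its average over this flow is
$$\overline K_4=-2\operatorname{Re}g_0\,\big(|\xi_+|^4+4|\xi_+|^2|\xi_-|^2+|\xi_-|^4\big),$$
which is negative definite by (5). The quartic form
$$V_4(\xi)=-\frac1{2\pi}\int_0^{2\pi}s\,(K_4-\overline K_4)(e^{sR_0}\xi)\,ds$$
has derivative $\overline K_4-K_4$ along $R_0\xi$. Along solutions of (6), the function $V=V_2+V_4$ therefore satisfies
$$V'=-2\operatorname{Re}\vartheta\,|\xi_-|^2+\overline K_4+O(\eta|\xi|^4+|\xi|^6).$$
Hence there are $v_*,c_*>0$ such that, for all small $\eta$, we have $V'\le-c_*V^2$ on the component $\mathcal B$ of $\{V\le v_*\}$ containing the origin. On $\mathcal B$, the function $V$ is comparable to $|\xi|^2$.

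*The unperturbed system.* We show that the origin is globally asymptotically stable for $\xi'=R_0\xi-\Theta(\xi)$. It is locally asymptotically stable by the previous step. Explicitly,
$$R_0=\begin{pmatrix}a&-b_1\\ b_2&-a\end{pmatrix},\qquad a=\cot\theta>0,\quad b_1=\frac{\rho}{\sin\theta},\quad b_2=\frac1{\rho\sin\theta}.$$
Note that $b_1b_2=1+a^2$ and $|b_1|>a$.

First take $\xi=(X,Y)$ real. A nonzero equilibrium has $XY\ne0$ and satisfies
$$(a-X^2)X=b_1Y,\qquad(a+Y^2)Y=b_2X.$$
Multiplying these gives $(a-X^2)(a+Y^2)=1+a^2$. It follows that $0<a-X^2<a$, so the first equation gives $|Y|<|X|$. But then $(a-X^2)(a+Y^2)<a^2$, a contradiction. The divergence is $-3(X^2+Y^2)$, so there are no cycles. By the Poincaré–Bendixson theorem, all real solutions converge to the origin.

For complex solutions, the quantity $m=\operatorname{Im}(\xi_1\bar\xi_2)$ satisfies $m'=-|\xi|^2m$. Since $|\xi|^2\ge2|m|$, we get $m\to0$. Every limit point is thus a real vector times a complex number of modulus one. The system commutes with multiplication by such numbers, so every limit point lies in the open basin of the origin. Hence all solutions converge to the origin.

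*Conclusion.* There is a time $\tau_*$ at which all unperturbed solutions starting in $\{|\xi|\le M\}$ lie in $\mathcal B\cap\{V\le v_*/2\}$. By Gronwall's inequality, for small $\eta$ the solutions of (6) starting there lie in $\mathcal B$ at time $\tau_*$. A bounded solution on $\mathbb R$ therefore lies in $\mathcal B$ at all times. The inequality $V'\le-c_*V^2$, applied backward in time, forces $V\equiv0$. ∎

**Proof of Lemma 4.** Lemma 1(b) gives the cycle. For gain $\alpha^*+s$, take a normal form coordinate $\zeta$ up to degree five, smooth in $s$, with $x=2\operatorname{Re}\zeta+O(|\zeta|^3)$. Put $s=\kappa\rho^2\sigma^2$ and $\zeta=\sigma\xi$. On bounded sets, in $C^1$,
$$\dot\xi=\big[i\omega_0+\sigma^2\kappa c(\rho^2-|\xi|^2)+\sigma^4\Phi(\rho^2,|\xi|^2)\big]\xi+O(\sigma^6),\tag{10}$$
where $\Phi$ is a homogeneous quadratic polynomial with complex coefficients. The cycle has $|\xi|\to\rho$.

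Define
$$\mathcal L(z)=\operatorname{Im}z+\gamma\operatorname{Re}z,\qquad\psi=\arg\xi+\gamma\log(|\xi|/\rho).$$
Then $\dot\psi=\mathcal L(\dot\xi/\xi)$, and $\mathcal L(c)=0$ by (3). The term of order $\sigma^2$ therefore drops out of $\dot\psi$. This gives $\omega=\omega_0-\chi\rho^4\sigma^4+o(\sigma^4)$ with $\chi=-\mathcal L(\Phi(1,1))$.

The sign of $\chi$ follows from Groszkowski's identity [15]. Let $X_n$ be the Fourier coefficients of $x$ on the cycle, and let $\alpha$ be the gain. The Fourier coefficients of $S(\alpha x)$ are $h(in\omega)X_n$. Since $\oint S(\alpha x)\dot x\,dt=0$,
$$\sum_{n\ge1}n\operatorname{Im}h(in\omega)\,|X_n|^2=0.$$
By (3), all terms with $n\ge2$ are nonnegative. Moreover $|X_1|\sim\sigma\rho$, and
$$(h(3i\omega)-\alpha)X_3=\tfrac16S'''(0)\alpha^3X_1^3+o(\sigma^3).$$
So $|X_3|$ is of exact order $\sigma^3$, and $\operatorname{Im}h(i\omega)\le-C\sigma^4$ for some $C>0$. By (3) again, $\chi>0$. ∎

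**Proof of Lemma 5.** Use the coordinate $\zeta$ of the previous proof. An additional input $u$ inside $S$ adds $cu\,(1+O(\sigma^2+|\zeta|^2+u^2))$ to $\dot\zeta$. By hypothesis 2, on a small fixed neighborhood $\mathcal N$,
$$\tfrac{d}{dt}|\zeta|^2\le C\sigma^2|\zeta|^2-\tfrac\kappa2|\zeta|^4+C\sigma^5|\zeta|.$$
Hence orbits that stay in $\mathcal N$ for all time satisfy $|\zeta|\le M\sigma$, for a constant $M>\rho$.

Put $\zeta=\sigma e^{i\omega t}\xi$. By (10) and hypotheses 1 and 3, the equation for $\xi$ is
$$\dot\xi=\sigma^2\kappa c(\rho^2-|\xi|^2)\xi+\sigma^4\big[(\Phi(\rho^2,|\xi|^2)+i\chi\rho_0^4+cb')\xi+cb\big]+o(\sigma^4),\tag{11}$$
apart from the term $\sigma^4ce^{-2i\omega t}(b+b'\bar\xi)$. That term is removed by a $T$-periodic affine change of variable of size $O(\sigma^4)$, which alters the other terms by $O(\sigma^6)$. The remainder in (11) is $T$-periodic and is $o(\sigma^4)$ in $C^1$ with respect to $\xi$.

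Let $\mathcal P$ be the period map of (11), and let $n=\lfloor1/(T\sigma^2)\rfloor$. As $\sigma\to0$, the iterate $\mathcal P^n$ converges in $C^1$ on $\{|\xi|\le2M\}$ to the time-one map of
$$\xi'=\kappa c(\rho^2-|\xi|^2)\xi.$$
The limit map has a hyperbolic source at zero. Its circle $|\xi|=\rho$ is normally attracting and attracts all other points.

By (A3) and compactness, $\mathcal P^n$ has a source near zero and an attracting circle $\mathcal C$ that attracts the rest of the disc. The circle converges to $|\xi|=\rho$ in $C^1$. Both sets are locally maximal, and $\mathcal P$ is close to the identity and commutes with $\mathcal P^n$. So both are invariant under $\mathcal P$.

Parametrize $\mathcal C$ by the phase $\psi$ defined above. Since $\mathcal L(c)=0$, neither the term of order $\sigma^2$ in (11) nor the term $cb'$ contributes to $\dot\psi$. Also $\mathcal L(ic)=1/(2(1-\varepsilon))$. The restriction of $\mathcal P$ to $\mathcal C$ is therefore
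$$\psi\mapsto\psi+T\sigma^4\big(H(\psi)+o(1)\big)\quad\text{in }C^1,$$
where
$$H(\psi)=\chi(\rho_0^4-\rho^4)-\frac{b\sin\psi}{2(1-\varepsilon)\rho}=\chi(\rho_0^4-\rho^4)\Big(1-\frac{\sin\psi}{\sin\theta}\Big).$$

The function $H$ has exactly two zeros, $\theta$ and $\pi-\theta$, and
$$H'(\theta)=-H'(\pi-\theta)=-\chi(\rho_0^4-\rho^4)\cot\theta<0.$$
So $\mathcal P$ has exactly two fixed points on $\mathcal C$, a sink near $\theta$ and a saddle near $\pi-\theta$. All points of $\mathcal C$ except the saddle converge to the sink.

By (A4), an internally chain transitive set other than the orbit of the source lies on the torus swept out by $\mathcal C$. Applying (A4) on this torus, the set is the orbit of the saddle or that of the sink. On the latter, $\xi=\rho e^{i\theta}+o(1)$. ∎

**Proof of Lemma 6.** (a) By $C^1$ closeness to sinusoids, each output has exactly two zeros per period, both simple. Let $\Pi_s(w')$ be the profile, normalized to have first entry $w_1$. The map $\Pi_s$ is continuous and converges uniformly on $K$ to the identity. For small $s$, the map $w'\mapsto w+w'-\Pi_s(w')$ thus sends $K$ into itself. Brouwer's theorem gives a fixed point, at which $\Pi_s(w')=w$.

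(b) Let $\mu=h(i\omega)$ be the critical eigenvalue. For $w'$ near $w$, adjust the entries $B_{jj}$ and $B_{jk}$ of each row so that $B(w')w'=\mu w'$. This can be done smoothly, with $B(w)=B$, because $w'_j$ and $w'_k$ are independent over $\mathbb R$.

Since $\operatorname{Re}h'(i\omega)>0$, the critical pair of $B(w')+sI$ has positive real part for small $s>0$. By (A1) and (A2), these matrices have stable cycles satisfying the hypotheses of (a). If $\mathcal A(B)=\{0\}$, Lemma 1(b) shows that the cycles are almost globally attracting. Part (a) completes the proof. ∎
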